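# Optimal Rates for Compressed Federated Learning with Tree-Based Client-Variance Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning methods must cope with compressed messages, partial participation of heterogeneous clients, and noisy local gradients. We determine the joint cost of these three constraints for smooth nonconvex problems. Suppose that $S$ of $N$ clients take part in each round, the compressor has variance parameter $\omega$, and local gradients have variance $\sigma^2$ and minibatch size $b$. Put $\nu=\sigma^2/(b\epsilon^2)$. For smoothness constant $L$ and initial gap $\Delta$, our method COTREE finds an $\epsilon$-stationary point in

$$O\left(\frac{L\Delta}{\epsilon^2}\left(1+\frac{(1+\omega)\sqrt N+\nu+\min\{\omega\nu,\sqrt{\omega N\nu}\}}{S}\right)\right)$$

rounds, plus an additive start-up term. This improves the guarantees of COFIG and FRECON, and of the later methods SCALLION, SCAFCOM and M4. We prove a matching lower bound for arbitrary randomized algorithms, including those with local steps. For convex clients, we also give an accelerated method whose leading noise term does not depend on $\omega$.

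## 1 Introduction

Federated learning [19] trains one model on data that remain on many separate devices. A server coordinates $N$ clients, where client $i$ has a data distribution $\mathcal D_i$, in order to solve

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1N\sum_{i=1}^N f_i(x)\Big\},\qquad f_i(x):=\mathbb E_{\xi\sim\mathcal D_i}f_i(x;\xi).\tag{1.1}$$

We work in the setting of Zhao, Burlachenko, Li and Richtárik [24]. Each round involves $S$ random clients. They compute minibatch gradients of variance at most $\sigma^2/b$ and send messages through an unbiased compressor with parameter $\omega$. The distributions $\mathcal D_i$ may be unrelated. For a target accuracy $\epsilon$, we write

$$\rho:=1+\omega,\qquad \nu:=\frac{\sigma^2}{b\epsilon^2},\qquad \Psi(\nu):=\nu+\min\{\omega\nu,\sqrt{\omega N\nu}\}.$$

### 1.1 Communication efficiency

Local methods such as FedAvg [19] and SCAFFOLD [13] save communication by doing more work between rounds. Compressed methods such as DIANA [20], MARINA [9] and CANITA [18] shorten each message instead. COFIG and FRECON [24] combine compression with partial participation and never contact all clients at once.

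Several later methods address the same problem. DASHA-PP [23] matches FRECON for exact gradients, while its stochastic version needs the additional assumption of mean-squared smoothness of the samples. SCALLION and SCAFCOM [12] avoid that assumption, and SCAFCOM removes $\omega$ from the leading noise term. However, their rates grow with $N$ rather than $\sqrt N$. M4 [6] keeps the better dependence on $N$ but needs full participation. Table 1 lists these results.

**Table 1.** Communication rounds in the nonconvex setting, in units of $L\Delta/\epsilon^2$. Initialization terms are omitted in every row. For [12], $b$ is the number of local steps. M4 is taken without downlink compression.

| Algorithm | Rounds | Additional conditions |
|---|---|---|
| COFIG [24] | $1+\frac{\rho N^{2/3}+\rho^{3/2}\sqrt N+\rho\nu}{S}$ | none |
| FRECON [24] | $1+\frac{\rho\sqrt N}{S}$ | $b\gtrsim\frac{\rho^2N\sigma^2}{S^2\epsilon^2}$ |
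| DASHA-PP [23] | $1+\frac{\rho\sqrt N}{S}$ | $\sigma=0$ |
| SCALLION [12] | $\frac{\rho N+\rho\nu}{S}+\frac{N\sqrt{\rho\nu}}{S^{3/2}}$ | none |
| SCAFCOM [12] | $\frac{\rho N+\nu}{S}$ plus mixed terms | none |
| M4 [6] | $1+\frac{\omega}{\sqrt N}+\frac\nu N+\sqrt{\frac{\rho\omega\nu}{N}}$ | $S=N$, some uncompressed messages |
| Shadowheart SGD [22] | $1+\frac{\omega+\nu}{N}+\sqrt{\frac{\omega\nu}{N}}$ | $S=N$, identical clients |
| **COTREE** (Theorem 3.1) | $1+\frac{\rho\sqrt N+\Psi(\nu)}{S}$ | none |
| **Lower bound** (Theorem 3.4) | $1+\frac{\rho\sqrt N+\Psi(\nu)}{S}$ | $N\ge2$ |

### 1.2 Methods with variance reduction

The $\sqrt N$ rates come from recursive estimators such as SPIDER [8] and PAGE [16], which add up estimates of consecutive gradient differences. When local gradients are noisy, every difference carries fresh noise, however short the step. This noise accumulates along the recursion, and FRECON controls it with large minibatches. COFIG has no such recursion and accepts any minibatch, but its dependence on $N$ is $N^{2/3}$.

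Known lower bounds do not say whether this trade-off is necessary. Arjevani et al. [2] treat one noisy oracle. Peng, Tang and Jia [21] recently proved that $\sqrt N$ is necessary for individually smooth finite sums with exact, uncompressed gradients, and they list noisy finite sums as an open direction. The lower bounds with compression in [11, 22] restrict the algorithm and do not cover client sampling. The former also allows correlated compressors, and the latter concerns identical clients. This leaves the following question:

> *How many rounds are necessary and sufficient when compression, partial participation and local noise are all present?*

### 1.3 Our contributions

1. We design COTREE, which attains the rate in Table 1 for every minibatch size under the nonconvex assumptions of [24]. It reaches the rate of FRECON with minibatch size $\sigma^2/((\omega+\sqrt N)\epsilon^2)$, in place of $\rho^2N\sigma^2/(S^2\epsilon^2)$.
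2. We prove that this rate is optimal up to an absolute constant, jointly in $N,S,\omega,\sigma,b$ and $\epsilon$. The only gap is a logarithm in the additive start-up term.
3. For convex clients, we design COFAST. It replaces the $1/\epsilon$ terms of COFIG by $1/\sqrt\epsilon$ and removes the factor $1+\omega$ from the $1/\epsilon^2$ term.

## 2 Preliminaries

The norm is Euclidean, and $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants. Put $\sigma_b^2:=\sigma^2/b$ and $\lceil u\rceil_S:=S\lceil u/S\rceil$. Let $f^*:=\inf f>-\infty$, and let $\Delta$ and $G$ be known bounds with

$$f(x^0)-f^*\le\Delta,\qquad \frac1N\sum_i\|\nabla f_i(x^0)\|^2\le G^2.$$

The number $G$ concerns only the starting point and appears only inside logarithms. In each round, the participating clients form a uniformly random subset of size $S$, independent of the past. As in [24], messages from the server are not compressed.

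### 2.1 Assumptions about the functions

**Assumption 2.1 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.2 (Bounded local variance).** For all $i$ and $x$, the stochastic gradient $\nabla f_i(x;\xi)$ has mean $\nabla f_i(x)$ and variance at most $\sigma^2$.

We write $\tilde\nabla_bf_i(x)$ for an average of $b$ independent stochastic gradients. Each occurrence uses fresh samples. The next assumption is used only in Section 4.

**Assumption 2.3 (Convexity).** Every $f_i$ is convex, and $f$ has a minimizer $x^*$ with $\|x^0-x^*\|\le D$.

### 2.2 Compression operators

**Definition 2.4.** A random map $\mathcal C:\mathbb R^d\to\mathbb R^d$ is an $\omega$-compression operator if $\mathbb E\,\mathcal C(u)=u$ and $\mathbb E\|\mathcal C(u)-u\|^2\le\omega\|u\|^2$ for all $u$. Different applications use independent randomness.

## 3 COTREE: An Optimal Algorithm in the Nonconvex Setting

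Section 3.1 describes the algorithm, Section 3.2 states the upper and lower bounds, and Section 3.3 explains the ideas. Full proofs are in Appendices A and B.

### 3.1 COTREE algorithm

All communication goes through one subroutine. Suppose that client $i$ can draw independent copies of a random vector $\tilde a_i$. The subroutine estimates $\frac1N\sum_i\mathbb E\tilde a_i$ using $B$ messages, where $B$ is a positive multiple of $S$.

> **Algorithm 1.** $\mathrm{Agg}(\tilde a_i;B)$
>
> 1. For $B/S$ rounds, each sampled client draws one copy of $\tilde a_i$ and sends nothing.
> 2. For $B/S$ further rounds, each sampled client sends a fresh compression $\mathcal C(\bar a_i)$. It fixes $\bar a_i$ the first time it is sampled in this step, by drawing one more copy and averaging all its copies from this call.
> 3. Client $i$ holds $\hat a_i:=\frac NB\cdot(\text{sum of its messages})$. The server returns $\hat a:=\frac1B\cdot(\text{sum of all messages})=\frac1N\sum_i\hat a_i$.

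As in DIANA [20], client $i$ keeps a shift $h_i$, and the server keeps their mean $h$. The operation $\mathrm{Refresh}(x;B)$ runs $\mathrm{Agg}(\tilde\nabla_bf_i(x)-h_i;B)$ and then sets

$$h_i\leftarrow h_i+\hat a_i,\qquad h\leftarrow h+\hat a.$$

A client can apply its update when it is next sampled, so no extra contact is needed. Put $B_{\rm w}:=\lceil6\rho N\rceil_S$.

Let $K=2^J$ satisfy $\sqrt N\le K<2\sqrt N$. Call an index $k$ a *root* if $K$ divides $k$. Otherwise, its *level* is the largest $\ell$ such that $2^\ell$ divides $k$, and its *parent* is $k':=k-2^\ell$.

> **Algorithm 2.** COmpressed gradient TREE (COTREE)
>
> **Input:** $x^0$, step size $\eta$, integers $M,W$, budgets $B_\star,B_0,\dots,B_{J-1}$.
>
> 1. Set all shifts to $0$ and run $\mathrm{Refresh}(x^0;B_{\rm w})$ $W$ times.
> 2. For $k=0,\dots,M-1$:
>    - If $k$ is a root, run $\mathrm{Refresh}(x^k;B_\star)$ and set $g^k=h$.
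>    - If $k$ has level $\ell$, set $g^k=g^{k'}+\mathrm{Agg}\big(\tilde\nabla_bf_i(x^k)-\tilde\nabla_bf_i(x^{k'});B_\ell\big)$.
>    - Set $x^{k+1}=x^k-\eta g^k$.
> 3. Return $\hat x$ chosen uniformly from $x^0,\dots,x^{M-1}$.

One iteration takes several rounds, and we count all of them, including the silent ones. In a round, a sampled client computes at most two minibatch gradients and sends at most one compressed vector.

### 3.2 Convergence results for COTREE

We may assume $\epsilon^2\le2L\Delta$, since otherwise $\|\nabla f(x^0)\|\le\epsilon$.

**Theorem 3.1 (COTREE in the nonconvex case).** *Let Assumptions 2.1 and 2.2 hold. Choose*

$$\eta=\frac1{4L},\qquad M=\Big\lceil\frac{16L\Delta}{\epsilon^2}\Big\rceil,\qquad W=\Big\lceil\log_6\Big(1+\frac{13G^2}{N\epsilon^2}\Big)\Big\rceil,$$

$$B_\star=\lceil4\rho N+100\Psi(\nu)\rceil_S,\qquad B_\ell=\big\lceil2^{\ell/2}\big(2^\ell\rho\sqrt K+100\Psi(\nu)\big)\big\rceil_S.$$

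*Then $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$, and the number of rounds is*

$$O\left(\frac{L\Delta}{\epsilon^2}\Big(1+\frac{\rho\sqrt N+\Psi(\nu)}{S}\Big)+\frac{\rho N}{S}\log\Big(2+\frac{G^2}{N\epsilon^2}\Big)\right).$$

The main term is at most a constant times every bound for heterogeneous clients in Table 1:

- For COFIG and SCALLION, use $\Psi(\nu)\le\rho\nu$.
- For SCAFCOM, use $\Psi(\nu)\le2\nu+\omega N$.
- For FRECON, the minibatch condition gives $\Psi(\nu)=O(S)$. For DASHA-PP, $\Psi(0)=0$.
- For M4, our mixed term is smaller by a factor of at least $\sqrt{1+\omega}$.

The gain can be polynomial. For example, when $\omega=\nu=N$, our entry in Table 1 is $O(N^{3/2}/S)$, and every earlier entry that applies to heterogeneous clients is $\Omega(N^2/S)$.

**Corollary 3.2.** *If $b\ge\frac{\sigma^2}{(\omega+\sqrt N)\epsilon^2}$, then COTREE needs $O\big(\frac{L\Delta}{\epsilon^2}(1+\frac{\rho\sqrt N}{S})\big)$ rounds, plus the start-up term.*

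*Proof.* Here $\nu\le\omega+\sqrt N\le\rho\sqrt N$. If $\omega\le\sqrt N$, then $\omega\nu\le2\omega\sqrt N$. Otherwise $\sqrt{\omega N\nu}\le2\omega\sqrt N$. Hence $\Psi(\nu)\le3\rho\sqrt N$. ∎

We now specify the algorithms covered by the lower bound.

**Definition 3.3.** A *$T$-round algorithm* is defined in every dimension and knows all problem parameters. Each round proceeds as follows.

1. The server sends an arbitrary message to each sampled client.
2. Each sampled client draws $3b$ fresh samples. It makes at most $3b$ adaptive queries. A query returns $f_i(x;\xi)$ and $\nabla f_i(x;\xi)$ for one of these samples and any point $x$.
3. Each sampled client passes three vectors of its choice through $\mathcal C$. The server receives the outputs and nothing else.

Every party may act by any measurable rule based on its whole history and a shared random seed. After $T$ rounds, the server outputs $\hat x$.

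This class includes COTREE and allows local steps, momentum, error feedback and nonlinear encodings. Replacing three by another constant changes only the constants below.

**Theorem 3.4 (Lower bound).** *There are absolute constants $c,C>0$ with the following property. Let $N\ge2$, $1\le S\le N$, $b\ge1$, $\omega,\sigma\ge0$ and $\epsilon^2\le cL\Delta$. Suppose that*

$$T\le c\left(\frac{L\Delta}{\epsilon^2}\Big(1+\frac{\rho\sqrt N+\Psi(\nu)}{S}\Big)+\frac{\rho N}{S}\right).$$

*Then for every $T$-round algorithm there are a dimension, an $\omega$-compression operator and a problem (1.1) for which $\mathbb E\|\nabla f(\hat x)\|>\epsilon$. The problem satisfies Assumptions 2.1 and 2.2, has initial gap at most $\Delta$, and admits $G^2=CN\epsilon^2$.*

The logarithm in Theorem 3.1 is constant on these instances. In particular, the factor $(1+\omega)\sqrt N/S$ of FRECON cannot be improved even for exact gradients, and a start-up cost of order $\rho N/S$ is unavoidable.

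### 3.3 Proof sketch and technical novelty

**Upper bound.** The error of $g^k$ is a sum of orthogonal errors: one from a root and at most one from each level. A level-$\ell$ difference spans $2^\ell$ steps but is needed at most once in $2^\ell$ steps. We multiply its noise budget by $2^{\ell/2}$. Its noise variance and its amortized noise cost then both decay like $2^{-\ell/2}$. The variance and cost caused by the movement of the iterates instead grow like $2^{\ell/2}$, so they are dominated by the top level. Local noise is therefore paid for at the bottom of the tree and client variance at the top. The two costs add, with no logarithmic loss.

Gradient estimators on binary trees were used in private optimization [4, 5] and are related to nested variance reduction [25]. Averaging locally and then compressing repeatedly is the idea of Shadowheart SGD [22]. Our contribution is to make that estimator work under random participation, use it also to contract the shift errors, and choose tree budgets that separate the two costs.

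**Lower bound.** We use a chain of hidden directions with smooth gates and a bounded radial map, following [7, 21]. Spreading each direction over many clients is the idea of [21], although we use a simpler split by coordinates. Hiding the next link behind a sampling coin comes from [2], and requiring a second coin for compression comes from [22]. Alternate links belong to different groups of clients, as in [3]. We combine these with an erasure compressor, which makes the flow of information independent of the algorithm's choices. This is what lets us handle arbitrary encodings and local steps.

## 4 COFAST: An Accelerated Algorithm in the Convex Setting

### 4.1 COFAST algorithm

For convex clients, we combine Agg with loopless Katyusha momentum [1, 14], which also underlies ADIANA [17]. The weights first grow geometrically and then quadratically, in the spirit of Varag [15].

> **Algorithm 3.** COFAST
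>
> **Input:** $x^0$, parameters $\eta,q,W,B$.
>
> 1. Set $y^0=z^0=w^0=x^0$ and $A_0=1/L$. Set all shifts to $0$ and run $\mathrm{Refresh}(x^0;B_{\rm w})$ $W$ times.
> 2. For $k=0,1,\dots$, while $A_k<4D^2/\epsilon$:
>    - Set $\alpha_k=\min\{qA_k/2,\sqrt{\eta A_k}\}$ and $A_{k+1}=A_k+\alpha_k/2$.
>    - Set $\beta_k=A_k-(1-q)A_{k+1}$ and $\gamma_k=A_k-qA_{k+1}$.
>    - Set $x^k=(\alpha_kz^k+\beta_kw^k+\gamma_ky^k)/A_{k+1}$.
>    - Set $g^k=h+\mathrm{Agg}(\tilde\nabla_bf_i(x^k)-h_i;B)$.
>    - Set $z^{k+1}=z^k-\alpha_kg^k$ and $y^{k+1}=x^k-\alpha_k^2g^k/A_{k+1}$.
>    - With probability $q$, set $w^{k+1}=y^k$ and run $\mathrm{Refresh}(y^k;B_{\rm w})$. Otherwise set $w^{k+1}=w^k$.
> 3. Return the last iterate $y^M$.

### 4.2 Convergence results for COFAST

**Theorem 4.1 (COFAST in the convex case).** *Let Assumptions 2.1–2.3 hold and let $\epsilon\le LD^2$. Put $\Lambda=\sqrt{LD^2/\epsilon}$ and $\Sigma=\sigma^2D^2/(b\epsilon^2)$. Choose*

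$$B=\lceil4\rho\sqrt N+16\Psi(\Sigma/\Lambda)\rceil_S,\qquad q=\min\Big\{\frac14,\frac{B}{16\rho N}\Big\},$$

$$\eta=\frac{D^2}{32\epsilon\max\{\Lambda,1/q\}^2},\qquad W=\Big\lceil\log_6\Big(1+\frac{G^2}{L^2D^2}\Big)\Big\rceil.$$

*Then $\mathbb Ef(y^M)-f^*\le\epsilon$, and the expected number of rounds is*

$$O\left(\Lambda\Big(1+\frac{\rho\sqrt N}{S}\Big)+\frac{\Sigma+\min\{\omega\Sigma,\sqrt{\omega N\Lambda\Sigma}\}}{S}+\frac{\rho N}{S}\log\Big(2\Lambda+\frac{G}{LD}\Big)\right).$$

The proof is in Appendix C. In this notation, the bound for COFIG is $O(\Lambda^2(1+\rho\sqrt N/S)+\rho\Sigma/S)$. Note that [24] states convexity only for $f$, whereas we require it for each $f_i$, as in [10].

For $S=N$ and $\sigma=0$, He, Huang and Yuan [10] prove that ADIANA needs $O(\Lambda(1+\omega/\sqrt N)+\omega\Lambda^{2/3})$ rounds. Theorem 4.1 replaces the last term by a logarithmic one.

## 5 Conclusion

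COTREE and Theorem 3.4 determine the round complexity of nonconvex federated learning with unbiased compression, partial participation and bounded local variance, up to a logarithm in the start-up term. The lower bound is a worst case over dimensions and compression operators, so a particular compressor may permit faster rates. COFAST gives an accelerated convex rate, but we do not claim that its mixed noise term is optimal. Our results are theoretical, and we have not tested the methods numerically.

## Appendix A. Proof of Theorem 3.1

### A.1 The aggregation subroutine

Define

$$V(B):=\frac2B+\frac\omega B\min\Big\{1,\frac NB\Big\}.$$

If $t\ge1$ and $B\ge t\Psi(u)$, then $2u/B\le2/t$ and $\min\{\omega u/B,\ \omega Nu/B^2\}\le1/t$. Therefore

$$B\ge t\Psi(u),\ t\ge1\quad\Longrightarrow\quad uV(B)\le3/t.\tag{A.1}$$

**Lemma A.1.** *Suppose that $\tilde a_i$ has mean $a_i$ and variance at most $s^2$. Put $a=\frac1N\sum_ia_i$ and*

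$$U=\frac\rho B\cdot\frac1N\sum_i\|a_i\|^2+s^2V(B).$$

*Then Algorithm 1 satisfies $\mathbb E\hat a=a$, $\ \mathbb E\|\hat a-a\|^2\le U$, and $\ \frac1N\sum_i\mathbb E\|\hat a_i-a_i\|^2\le NU$.*

*Proof.* Let $k_i$ and $n_i$ count the participations of client $i$ in steps 1 and 2. They are independent binomial variables with $R=B/S$ trials and mean $\mu=B/N$. We have $\mathbb En_i^2\le\mu+\mu^2$ and

$$\mathbb E\frac1{k_i+1}=\frac{1-(1-S/N)^{R+1}}{(R+1)S/N}\le\chi:=\min\{1,1/\mu\}.$$

For the analysis, define $\bar a_i$ as an average of $k_i+1$ copies even when $n_i=0$. Then

$$\mu(\hat a_i-a_i)=X_i+Y_i+Z_i,\qquad X_i=(n_i-\mu)a_i,\quad Y_i=n_i(\bar a_i-a_i),$$

where $Z_i$ is the sum of the $n_i$ compression errors of client $i$.

The $X_i$ are centered. Given the sampled sets, the $Y_i$ are independent and centered. Given also the drawn copies, the $Z_i$ are independent and centered. This proves unbiasedness. It also shows that all cross terms vanish in expectation, except those among the $X_i$.

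The variance of a sum of $S$ of the $a_i$, sampled without replacement, is at most $\frac SN\sum_i\|a_i\|^2$. Since the rounds are independent, $\mathbb E\|\sum_iX_i\|^2\le\mu\sum_i\|a_i\|^2$. The same bound holds for $\sum_i\mathbb E\|X_i\|^2$. Moreover,

$$\mathbb E\|Y_i\|^2\le(\mu+\mu^2)\chi s^2\le2\mu s^2,\qquad \mathbb E\|Z_i\|^2\le\mu\omega(\|a_i\|^2+\chi s^2).$$

Thus both $\mathbb E\|\sum_i\mu(\hat a_i-a_i)\|^2$ and $\sum_i\mathbb E\|\mu(\hat a_i-a_i)\|^2$ are at most $B^2U$. Divide by $B^2$ and by $N\mu^2=B^2/N$, respectively. ∎

For the current shifts, put $H(x):=\frac1N\sum_i\|h_i-\nabla f_i(x)\|^2$. Let a superscript $+$ denote values after $\mathrm{Refresh}(x;B)$. Conditionally on the past, Lemma A.1 gives

$$\mathbb Eh^+=\nabla f(x),\qquad\mathbb E\|h^+-\nabla f(x)\|^2\le U,\qquad\mathbb EH^+(x)\le NU,\tag{A.2}$$

where $U=\rho H(x)/B+\sigma_b^2V(B)$. Since $NV(B_{\rm w})\le\frac1{3\rho}+\frac1{36\rho}$, the choice $B=B_{\rm w}$ gives

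$$\mathbb EH^+(x)\le\frac16H(x)+\frac{\sigma_b^2}{2\rho}.\tag{A.3}$$

Hence, after the $W$ initial refreshes,

$$\mathbb EH(x^0)\le6^{-W}G^2+\sigma_b^2/\rho.\tag{A.4}$$

### A.2 The error of the tree estimator

Put $e^k=g^k-\nabla f(x^k)$ and $d_k=\mathbb E\|x^{k+1}-x^k\|^2$.

**Lemma A.2.** *With the parameters of Theorem 3.1,*

$$\sum_{k<M}\mathbb E\|e^k\|^2\le6.5L^2\sum_{k<M}d_k+0.27M\epsilon^2.$$

*Proof.* Let $\zeta^k$ be the output of Agg in iteration $k$ minus its conditional mean. Then $e^k=\zeta^k$ at a root, and $e^k=e^{k'}+\zeta^k$ otherwise. Let $P(k)=\{k,k',k'',\dots\}$ be the path from $k$ to its root. The $\zeta^k$ are martingale differences and the paths are deterministic, so

$$\mathbb E\|e^k\|^2=\sum_{u\in P(k)}\mathbb E\|\zeta^u\|^2.$$

Passing to the parent clears the lowest nonzero binary digit. Hence $P(k)$ contains at most one index of each level, and an index of level $\ell$ lies on at most $2^\ell$ paths. A root lies on at most $K$ paths.

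*Indices that are not roots.* If $u$ has level $\ell$, then Lemma A.1, smoothness and the Cauchy–Schwarz inequality give

$$\mathbb E\|\zeta^u\|^2\le\frac{\rho L^22^\ell}{B_\ell}\sum_{j=u-2^\ell}^{u-1}d_j+2\sigma_b^2V(B_\ell).$$

For a fixed level, these ranges of $j$ are disjoint. We have $\rho4^\ell/B_\ell\le2^{\ell/2}/\sqrt K$, and (A.1) gives $\sigma_b^2V(B_\ell)\le0.03\cdot2^{-\ell/2}\epsilon^2$. The total contribution of these indices is therefore at most

$$L^2\sum_{\ell<J}\frac{2^{\ell/2}}{\sqrt K}\sum_{j<M}d_j+0.06M\epsilon^2\sum_{\ell\ge0}2^{-\ell/2}\le2.5L^2\sum_{j<M}d_j+0.21M\epsilon^2.$$

*Roots.* Let $U_s$ be the expectation of the quantity $U$ in (A.2) at the root $sK$, so that $\mathbb E\|\zeta^{sK}\|^2\le U_s$. By (A.1), (A.4) and the choice of $W$,

$$U_0\le\frac{6^{-W}G^2}{4N}+\frac{\sigma_b^2}{B_\star}+0.03\epsilon^2\le0.06\epsilon^2.$$

Put $E_s=\sum_{sK\le j<(s+1)K}d_j$. Shifts do not change between roots. Thus, just before the refresh at a root $sK$ with $s\ge1$, (A.2) and smoothness give

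$$\mathbb EH(x^{sK})\le2NU_{s-1}+2L^2KE_{s-1}.$$

Since $\rho/B_\star\le1/(4N)$, we obtain $U_s\le\frac12U_{s-1}+\frac{L^2K}{2N}E_{s-1}+0.03\epsilon^2$. By induction,

$$U_s\le0.06\epsilon^2+\frac{L^2K}{N}\sum_{r<s}2^{r-s}E_r.$$

As $K^2<4N$, the roots contribute at most $0.06M\epsilon^2+4L^2\sum_{j<M}d_j$. Adding the two contributions proves the lemma. ∎

### A.3 Completing the proof

Smoothness and the identity $2\langle u,v\rangle=\|u\|^2+\|v\|^2-\|u-v\|^2$ give the descent inequality of [16]:

$$f(x^{k+1})\le f(x^k)-\frac\eta2\|\nabla f(x^k)\|^2-\Big(\frac1{2\eta}-\frac L2\Big)\|x^{k+1}-x^k\|^2+\frac\eta2\|e^k\|^2.$$

Multiply by $2/\eta=8L$, sum over $k$, and apply Lemma A.2:

$$\sum_{k<M}\mathbb E\|\nabla f(x^k)\|^2\le8L\Delta-(12-6.5)L^2\sum_{k<M}d_k+0.27M\epsilon^2\le M\epsilon^2.$$

It remains to count rounds. A call with budget $B$ takes $2B/S$ rounds. At most $M/2^\ell$ indices have level $\ell$, so the indices that are not roots take at most

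$$2M\sum_{\ell<J}\Big(2^{-\ell}+\frac{2^{\ell/2}\rho\sqrt K+100\cdot2^{-\ell/2}\Psi(\nu)}{S}\Big)=O\Big(M\Big(1+\frac{\rho\sqrt N+\Psi(\nu)}{S}\Big)\Big)$$

rounds. There are at most $1+M/K$ roots, and each takes $O((\rho N+\Psi(\nu))/S)$ rounds. The initial refreshes take $O(W\rho N/S)$ rounds. Since $K\ge\sqrt N$ and $M=O(L\Delta/\epsilon^2)$, the theorem follows. ∎

## Appendix B. Proof of Theorem 3.4

We take $x^0=0$ and use the erasure compressor: $\mathcal C(u)=\rho u$ with probability $1/\rho$, and $\mathcal C(u)=0$ otherwise. It is unbiased with variance $\omega\|u\|^2$. In the first case, we say that the compression *succeeds*.

### B.1 The hard instances

Divide the clients into two groups of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Let $I_j$ be the first group for odd $j$ and the second for even $j$. Then $n_j:=|I_j|\ge N/3$.

Fix an integer $Q\ge1$, and let $m$ be a large multiple of $n_1n_2$. Write $x=(x_1,\dots,x_Q)$ with $x_j\in\mathbb R^m$. Draw $\theta_1,\dots,\theta_Q$ independently and uniformly from $\{\pm m^{-1/2}\}^m$. Client $i\in I_j$ is assigned a vector $v_{ij}$ in one of two ways.

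- **Replicated design.** Put $v_{ij}=\theta_j$ and $\kappa=1$. The parameter $p\in(0,1]$ is chosen later.
- **Split design.** Partition the $m$ coordinates equally among the clients of $I_j$. Let $v_{ij}$ equal $n_j\theta_j$ on the coordinates of client $i$, and zero elsewhere. Put $\kappa=\sqrt N$ and $p=1$.

In both designs, $\|v_{ij}\|\le\kappa$ and $\frac1{n_j}\sum_{i\in I_j}v_{ij}=\theta_j$.

Fix a smooth nondecreasing function $\Gamma$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[\frac34,\infty)$. Put $\tilde\Gamma(t)=\Gamma(t+\frac14)$, and define

$$\pi(y)=\frac{y}{\sqrt{1+\|y\|^2}},\qquad z_j(x)=\langle\theta_j,\pi(x_j)\rangle,\qquad z_0\equiv1,$$

$$\phi_{ij}(x)=-\frac N{n_j}\Gamma(z_{j-1}(x))\big(1+\langle v_{ij},\pi(x_j)\rangle\big).$$

For $1\le j\le k\le Q$ and $\xi\sim\mathrm{Bernoulli}(p)$, let

$$\Theta_j^k(x)=\prod_{\substack{j<l\le k\\ l\equiv j\ (\mathrm{mod}\ 2)}}\big(1-\tilde\Gamma(z_{l-1}(x))\big),$$

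$$F_i^k(x;\xi)=\frac{\|x\|^2}{288}+\sum_{j\le k:\ i\in I_j}\Big(1+\Big(\frac\xi p-1\Big)\Theta_j^k(x)\Big)\phi_{ij}(x).$$

The sample loss of client $i$ is $F_i^Q$. The truncations $F_i^k$ are used only in the analysis. Put $F_i=\mathbb E_\xi F_i^Q$. Then

$$F(x):=\frac1N\sum_iF_i(x)=\frac{\|x\|^2}{288}-\sum_{j=1}^Q\Gamma(z_{j-1})(1+z_j).$$

**Lemma B.1.** *There is an absolute constant $C_0$ such that the following hold.*

1. *Every $F_i$ is $C_0\kappa$-smooth, $\|\nabla F_i(0)\|\le3\kappa$, and $F(0)-\inf F\le2Q$.*
2. *The variance of $\nabla F_i^Q(x;\xi)$ is at most $C_0^2(1-p)/p$.*
3. *If $z_Q(x)<3/4$, then $\|\nabla F(x)\|\ge1/576$.*
4. *Suppose that $z_{l-1}(x)\le1/4$ for every $l\in(k,Q]$ with $i\in I_l$. Then $F_i^Q(\cdot;\xi)$ and $F_i^k(\cdot;\xi)$ have the same value and gradient at $x$.*
5. *The function $F_i^k(\cdot;\xi)$ is determined by $\theta_1,\dots,\theta_{k-1}$, unless $i\in I_k$ and $\xi=1$. In that case it is determined by these vectors and $v_{ik}$.*

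*Proof.* (1) We have $\|\pi\|<1$, and the first and second derivatives of $\pi$ have norms at most $1$ and $6$. Hence $\phi_{ij}$, its gradient and its Hessian are $O(\kappa)$. For fixed $i$, the functions $\phi_{ij}$ depend on disjoint sets of blocks, so the Hessian of their sum is also $O(\kappa)$. At $x=0$, only $\phi_{i1}$ contributes to the gradient. Finally, $F(0)=-1$ and $F\ge-2Q$.

(2) The split design has no noise, so let $\kappa=1$. It suffices to bound the gradient of $\sum_j\Theta_j^Q\phi_{ij}$. Let $j$ be the largest index with $i\in I_j$ and $z_{j-1}(x)>1/2$. If there is none, this gradient is zero. For larger indices, $\phi$ and its gradient vanish at $x$. For smaller indices, $\Theta$ vanishes near $x$. Thus only term $j$ contributes, and it remains to bound $\nabla\Theta_j^Q$.

Put $t_l=\tilde\Gamma(z_{l-1})\in[0,1]$. Since $\tilde\Gamma\ge0$, we have $(\tilde\Gamma')^2\le2\|\Gamma''\|_\infty\tilde\Gamma$. The vectors $\nabla z_{l-1}$ are orthogonal and have norm at most one. Therefore

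$$\|\nabla\Theta_j^Q\|^2\le2\|\Gamma''\|_\infty\sum_lt_l\prod_{l'\ne l}(1-t_{l'})\le2\|\Gamma''\|_\infty.$$

The last step holds because the sum is the probability of exactly one success in independent trials.

(3) Let $j$ be the first index with $z:=z_j(x)<3/4$, so that $\Gamma(z_{j-1})=1$. Put $r=\sqrt{1+\|x_j\|^2}$ and $u=\pi(x_j)$. Then

$$\nabla_{x_j}F=\frac{ru}{144}-\frac\alpha r(\theta_j-zu),$$

where $\alpha=1+\Gamma'(z)(1+z_{j+1})\ge1$ if $j<Q$, and $\alpha=1$ if $j=Q$. Using $\|u\|^2=1-r^{-2}$, we get

$$\Big\langle\nabla_{x_j}F,\ u-\frac{2\theta_j}{r^2}\Big\rangle=\frac1{144}\Big(r-\frac{1+2z}{r}\Big)+\frac{\alpha(2-z-2z^2)}{r^3}\ge\frac1{144}\Big(r-\frac5{2r}\Big)+\frac1{8r^3}.$$

Here we used $2-z-2z^2\ge1/8$ on $[-1,3/4]$. For $r\ge2$, the first term on the right is at least $1/192$. For $1\le r\le2$, the right side is at least $-1/96+1/64=1/192$. The test vector has norm at most $3$, which gives the claim.

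(4) The functions $\Gamma$, $\tilde\Gamma$ and their derivatives vanish on $(-\infty,1/4]$.

(5) The only term that can involve $\theta_k$ is $\phi_{ik}$, and its coefficient is $\xi/p$ because $\Theta_k^k=1$. ∎

### B.2 The flow of information

Let $\mathcal E$ consist of the algorithm's seed and, for all rounds, the sampled sets, the samples $\xi$ and the compression coins. It is independent of the $\theta_j$. We divide the rounds into consecutive *phases* $1,\dots,Q$, using $\mathcal E$ alone.

In phase $j$, a client $i\in I_j$ becomes *informed* once it draws a sample $\xi=1$ during that phase. It *reports* in a round if it is sampled, has become informed in this or an earlier round of the phase, and one of its compressions succeeds. In the replicated design, the phase ends with the first round containing a report. In the split design, it ends with the first round by which more than $n_j/64$ distinct clients have reported.

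Let $T_Q$ be the total length of the $Q$ phases. Put $\nu'=1/(bp)$ and

$$R_0=\frac{\Psi(\nu')}{144S}\quad\text{(replicated)},\qquad R_0=\frac{\rho N}{2304S}\quad\text{(split)}.$$

**Lemma B.2.** *With probability at least $1/2$, we have $T_Q>\frac Q2\max\{1,R_0\}$.*

*Proof.* Call a phase *short* if it has at most $R=\lfloor R_0\rfloor$ rounds, and put $B=RS$. The randomness of different rounds is independent, so we may count from the start of the phase. We claim that each phase is short with probability at most $1/4$.

In the split design, the expected number of successful compressions in $R$ rounds is $3B/\rho$. Ending the phase requires more than $N/192$ of them. Markov's inequality gives the bound $576B/(\rho N)\le1/4$.

In the replicated design, a short phase requires some sample $\xi=1$, which has probability at most $3B/\nu'$. It also requires a client and rounds $t'\le t$ such that the client draws $\xi=1$ in round $t'$ and has a successful compression in round $t$. A union bound, separating $t'=t$ from $t'<t$, bounds the probability of this by

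$$N\Big(\frac{RS}N+\frac{R^2S^2}{N^2}\Big)\cdot3bp\cdot\frac3\rho=\frac9{\rho\nu'}\Big(B+\frac{B^2}N\Big).$$

By the definition of $R_0$, either $B\le\nu'/72$ or $B\le\min\{\rho\nu',\sqrt{\rho N\nu'}\}/72$. In each case one of the two bounds is below $1/4$. This proves the claim.

By Markov's inequality, with probability at least $1/2$, fewer than $Q/2$ phases are short. Then $T_Q>QR_0/2$. Also $T_Q\ge Q$ always. ∎

**Lemma B.3.** *If $T\le\frac Q2\max\{1,R_0\}$ and $m$ is large enough, then every $T$-round algorithm satisfies $\mathbb E\|\nabla F(\hat x)\|\ge1/2304$. The expectation includes the $\theta_j$.*

*Proof.* Fix $\mathcal E$ with $T_Q>T$. Consider the *ideal run*, in which queries made in phase $j$ are answered using $F_i^j$ instead of $F_i^Q$.

Let round $t$ lie in phase $j$, and let $\mathcal R$ be the set of clients that reported in earlier rounds of this phase. Call $\theta_1,\dots,\theta_{j-1}$ and $(v_{ij})_{i\in\mathcal R}$ the *public data*. The ideal run has two properties:

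- The server's history at the start of round $t$ is a function of the public data.
- The history of client $i$ through round $t$ is a function of the public data and, only if that client is informed, of $v_{ij}$.

Both follow by induction on $t$. The server's messages depend only on public data, and Lemma B.1(5) covers the oracle replies. A sampled client that does not report is either uninformed or has all its messages replaced by zero. Its messages are therefore functions of the public data. If a client reports, its vector $v_{ij}$ is public in the next round. When the phase ends, all histories are functions of $\theta_1,\dots,\theta_j$, which starts the induction for the next phase.

Now suppose that a point $x$ depends on $\theta_k$ only through a fixed set of at most $m/64$ coordinates. These coordinates contribute at most $1/8$ to $z_k(x)$. Hoeffding's inequality for the remaining independent signs gives

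$$\mathbb P\big(z_k(x)>1/4\big)\le e^{-m/128}.\tag{B.1}$$

Take a query $x$ of client $i$ in phase $j$ of the ideal run, and an index $l>j$ with $i\in I_l$. If $l-1>j$, then $x$ is independent of $\theta_{l-1}$. If $l-1=j$, then $i\notin I_j$, so $x$ depends only on public data. These include at most $m/64$ coordinates of $\theta_j$, and the set of coordinates is fixed by $\mathcal E$. In both cases (B.1) applies with $k=l-1$. Since round $T+1$ still lies in one of the phases, (B.1) also applies to the output with $k=Q$.

There are at most $3bST$ queries. Choose $m$ so that $(3bST+1)Qe^{-m/128}\le1/2$. With conditional probability at least $1/2$, all the values $z_k$ just considered are at most $1/4$. On this event, Lemma B.1(4) and induction over the queries show that the real and ideal runs coincide. Lemma B.1(3) then gives $\|\nabla F(\hat x)\|\ge1/576$. By Lemma B.2, this happens with overall probability at least $1/4$. ∎

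### B.3 Completing the proof

Put $\gamma=2400\epsilon$ and $\lambda=C_0\kappa\gamma/L$, and set

$$f_i(x;\xi)=\gamma\lambda F_i^Q(x/\lambda;\xi),\qquad Q=\Big\lfloor\frac{L\Delta}{2C_0\kappa\gamma^2}\Big\rfloor.$$

In the replicated design, choose $p=(1+\sigma^2/(C_0\gamma)^2)^{-1}$.

Suppose that $Q\ge1$. By Lemma B.1, the $f_i$ are $L$-smooth, the local variance is at most $\sigma^2$, the initial gap is at most $\Delta$, and $\|\nabla f_i(0)\|^2\le9N\gamma^2$. If $T\le\frac Q2\max\{1,R_0\}$, then Lemma B.3 gives $\mathbb E\|\nabla f(\hat x)\|\ge\gamma/2304>\epsilon$. By averaging, this holds for some fixed choice of the $\theta_j$.

*Replicated design.* For small enough $c$, we have $Q\ge1$ and $Q=\Omega(L\Delta/\epsilon^2)$. Also $\nu'\ge\nu/(2400C_0)^2$. The function $\Psi$ is increasing and satisfies $\Psi(t\nu)\ge t\Psi(\nu)$ for $0\le t\le1$. We obtain the lower bound

$$\Omega\Big(\frac{L\Delta}{\epsilon^2}\Big(1+\frac{\Psi(\nu)}S\Big)\Big).\tag{B.2}$$

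*Split design.* If $Q\ge1$, then $Q=\Omega(1+L\Delta/(\sqrt N\epsilon^2))$. We obtain the lower bound

$$\Omega\Big(\frac{\rho N}S+\frac{L\Delta}{\epsilon^2}\cdot\frac{\rho\sqrt N}S\Big).\tag{B.3}$$

If $Q=0$, then $L\Delta/\epsilon^2=O(\sqrt N)$, so (B.3) reduces to $\Omega(\rho N/S)$. In this case use the following noiseless functions on $\mathbb R^m$, with the split vectors $v_{i1}$:

$$f_i(x)=\frac L2\|x\|^2-\mathbf 1_{\{i\in I_1\}}\frac{\gamma N}{n_1}\langle v_{i1},x\rangle.$$

Here $\nabla f(x)=Lx-\gamma\theta_1$, the initial gap is $\gamma^2/(2L)\le\Delta$, and again $\|\nabla f_i(0)\|^2\le9N\gamma^2$.

Let $T\le R_0$. As in Lemma B.2, with probability at least $3/4$, at most $n_1/64$ clients report. Fix such an $\mathcal E$. By the induction in Lemma B.3, the output is independent of the unreported part $\theta''$ of $\theta_1$, and $\|\theta''\|\ge1/2$. The vector $\theta''$ is symmetric, and $\|y-\gamma\theta''\|+\|y+\gamma\theta''\|\ge2\gamma\|\theta''\|$ for every $y$. Hence $\mathbb E\|\nabla f(\hat x)\|\ge3\gamma/8>\epsilon$, which proves (B.3) in this case too.

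The larger of (B.2) and (B.3) is at least half their sum. This proves the theorem. ∎

## Appendix C. Proof of Theorem 4.1

Put $\tau=\rho/B$, $\bar\Lambda=\max\{\Lambda,1/q\}$ and $\bar f=f-f^*$. The parameter choices give

$$\tau\le\frac1{4\sqrt N}\le q\le\frac14,\qquad\eta\le\frac1{32L},\qquad\alpha_k^2\le\eta A_k,\qquad A_{k+1}\le\Big(1+\frac q4\Big)A_k.$$

It follows that $\beta_k\ge\frac34qA_k$ and $\gamma_k\ge\frac12A_k$. Also $\alpha_k+\beta_k+\gamma_k=A_{k+1}$. The weights, and hence the number of iterations $M$, are deterministic.

**Variance and shifts.** Let $\mathbb E_k$ denote expectation given the state at the start of iteration $k$, and let $H_k=H(w^k)$ at that time. For $u\in\{w,y\}$, put

$$\delta_u=f(u^k)-f(x^k)-\langle\nabla f(x^k),u^k-x^k\rangle\ge0.$$

Since each $f_i$ is convex and $L$-smooth, $\frac1N\sum_i\|\nabla f_i(u^k)-\nabla f_i(x^k)\|^2\le2L\delta_u$. Therefore

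$$H(x^k)\le2H_k+4L\delta_w,\qquad H(y^k)\le3H_k+6L(\delta_w+\delta_y).$$

By Lemma A.1, $g^k$ is conditionally unbiased. That lemma and (A.3) give

$$v_k:=\mathbb E_k\|g^k-\nabla f(x^k)\|^2\le\tau(2H_k+4L\delta_w)+\sigma_b^2V(B),\tag{C.1}$$

$$\mathbb E_kH_{k+1}\le\Big(1-\frac q2\Big)H_k+qL(\delta_w+\delta_y)+\frac{q\sigma_b^2}{2\rho}.\tag{C.2}$$

**One iteration.** Apply smoothness to $y^{k+1}$, using $\alpha_k^2/A_{k+1}\le1/L$, and expand $\|z^{k+1}-x^*\|^2$. This gives

$$\mathbb E_k\Big[A_{k+1}\bar f(y^{k+1})+\tfrac12\|z^{k+1}-x^*\|^2\Big]\le A_{k+1}\bar f(x^k)+\alpha_k\langle\nabla f(x^k),x^*-z^k\rangle+\tfrac12\|z^k-x^*\|^2+\alpha_k^2v_k.$$

By the definition of $x^k$,

$$\alpha_k(x^*-z^k)=\alpha_k(x^*-x^k)+\beta_k(w^k-x^k)+\gamma_k(y^k-x^k).$$

Hence, by convexity, the first two terms on the right of the preceding inequality sum to at most

$$\beta_k\big(\bar f(w^k)-\delta_w\big)+\gamma_k\big(\bar f(y^k)-\delta_y\big).$$

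Define the potential

$$\Phi_k=A_k\Big(\bar f(y^k)+\bar f(w^k)+\frac{8\eta\tau}qH_k\Big)+\frac12\|z^k-x^*\|^2.$$

Use (C.1), (C.2) and $\mathbb E_k\bar f(w^{k+1})=(1-q)\bar f(w^k)+q\bar f(y^k)$ to bound $\mathbb E_k\Phi_{k+1}$. The resulting terms are as follows.

- The coefficients of $\bar f(y^k)$ and $\bar f(w^k)$ both equal $A_k$.
- The coefficient of $H_k$ is at most $2\eta\tau A_k+\frac{8\eta\tau}q(1-\frac q4)A_k=\frac{8\eta\tau}qA_k$.
- The coefficient of $\delta_w$ is at most $-\frac34qA_k+12.5\,\eta L\tau A_k\le0$.
- The coefficient of $\delta_y$ is at most $-\frac12A_k+8.5\,\eta L\tau A_k\le0$.
- The noise terms sum to at most $\eta\sigma_b^2(A_kV(B)+4A_{k+1}/B)\le4\eta\sigma_b^2V(B)A_k$, because $V(B)\ge2/B$.

Thus

$$\mathbb E_k\Phi_{k+1}\le\Phi_k+4\eta\sigma_b^2V(B)A_k.\tag{C.3}$$

**Accuracy.** By (A.4), $\mathbb EH_0\le L^2D^2+\sigma_b^2/\rho$. Together with $\bar f(x^0)\le LD^2/2$, this gives

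$$\mathbb E\Phi_0\le\tfrac74D^2+4\eta\sigma_b^2V(B)\bar\Lambda A_0.$$

For $k<M$, we have $A_k<4D^2/\epsilon=128\eta\bar\Lambda^2$. Hence $A_k\le12\bar\Lambda\alpha_k=24\bar\Lambda(A_{k+1}-A_k)$, and so $\bar\Lambda A_0+\sum_{k<M}A_k\le24\bar\Lambda A_M$. Sum (C.3) and divide by $A_M\ge4D^2/\epsilon$:

$$\mathbb E\bar f(y^M)\le\frac{7\epsilon}{16}+96\eta\bar\Lambda\sigma_b^2V(B)\le\frac{7\epsilon}{16}+3\epsilon\,\frac\Sigma\Lambda V(B)\le\epsilon.$$

The last inequality is (A.1) with $t=16$.

**Number of rounds.** Each iteration either multiplies $A_k$ by $1+q/4$ or increases $\sqrt{A_k}$ by at least $\sqrt\eta/5$. There are $O(q^{-1}\log(2\Lambda))$ iterations of the first kind and $O(\bar\Lambda)$ of the second. Hence $M=O(\Lambda+q^{-1}\log(2\Lambda))$.

An iteration takes $2(B+qB_{\rm w})/S\le3B/S$ rounds in expectation, and $B/q\le4B+16\rho N$. Including the initial refreshes, the expected total is

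$$O\Big(\frac{\Lambda B}S+\frac{\rho N}S\big(\log(2\Lambda)+W\big)\Big).$$

Finally, substitute $B\le S+4\rho\sqrt N+16\Psi(\Sigma/\Lambda)$ and $\Lambda\Psi(\Sigma/\Lambda)=\Sigma+\min\{\omega\Sigma,\sqrt{\omega N\Lambda\Sigma}\}$. This gives the stated bound. ∎
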